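# Sharp bounds on geodesic distances on the Stiefel manifold by the Frobenius distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest and the largest geodesic distance between two points of the Stiefel manifold $\mathrm{St}(n,p)$, $n\ge 2p$, at a prescribed Frobenius distance. The metric is any member of the family of Hüper et al. (2021), with parameter $\beta>0$. Mataigne, Absil and Miolane (2024) bounded both quantities. First, we determine the smallest distance in the cases they left open. Then, we determine the largest distance for the Euclidean metric, for all $\beta\ge1$ when $p$ is even, and for all $\beta\geq 1$ outside $(1.9,2.5)$ when $p$ is odd. These results hold at every Frobenius distance and come with extremal pairs of matrices. We also obtain the best upper Lipschitz constant for every $\beta\ge 1$ and an improved upper bound for the canonical metric. Finally, we disprove a conjecture on appending rows of zeros.

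## 1. Introduction

Means, interpolation schemes and error estimates for manifold-valued data all rest on the geodesic distance. On the Stiefel manifold
$$\mathrm{St}(n,p):=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\},$$
this distance has no elementary closed form in general [4]. It is therefore useful to know how much the Frobenius distance reveals about it. Let $d_\beta$ be the distance induced by the $\beta$-metric of [2]. The values $\beta=1$ and $\beta=\frac12$ give the Euclidean distance $d_{\mathrm E}$ and the canonical distance $d_{\mathrm c}$ [3]. For $\delta\in[0,2\sqrt p]$, let $m_\beta(\delta)$ and $M_\beta(\delta)$ be the minimum and the maximum of $d_\beta(U,\widetilde U)$ subject to $\|U-\widetilde U\|_{\mathrm F}=\delta$.

Mataigne, Absil and Miolane posed the problem of describing these two functions. Their main theorem [1, Thm. 7.1] gives, for $n\ge2p$,
$$m_\beta(\delta)\ge\min\{1,\sqrt\beta\}\,2\sqrt p\arcsin\frac{\delta}{2\sqrt p},\qquad
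M_\beta(\delta)\le\max\{1,\sqrt\beta\}\begin{cases}2\arcsin\frac\delta2,&\delta\le2,\\ \frac\pi2\delta,&\delta\geq2.\end{cases}\tag{1.1}$$
(The factor is printed there as $\max\{1,\beta\}$. We compare with the better factor that the proof yields.) They show that the lower bound is attained if $\beta\ge1$ or $p$ is even. They show that the upper bound is attained for $\beta=1$ when $\delta\le2$ or $\delta^2/4$ is an integer. The later comparisons that we know of concern nearby points [5, Sec. 3.2], [6, Lem. A.4], and related work treats geodesic loops and the injectivity radius [7]. To our knowledge, (1.1) has remained the best global estimate.

**Contributions.** Sections 2 and 3 set up the tools and the extremal pairs. In Section 4, we find $m_\beta$ for $p$ odd and $\beta<1$, which completes its determination for $n\geq2p$. In Section 5, we find $M_{\mathrm E}$ for every $\delta$. There, we also extend (1.1) to all $n>p$ and disprove [1, Conj. 6.2]. Section 6 is the core of the paper. It determines $M_\beta$ for $\beta>1$, except when $p$ is odd and $1.9<\beta<2.5$, where we obtain it only within a factor $1.072$. In Section 7, we improve the upper bound for $\beta<1$, without determining $M_\beta(\delta)$ for $\delta>2$. Theorem 8.1 collects the results.

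**Notation.** Norms and inner products without subscript are those of Frobenius. A *contraction* is a matrix $X\in\mathbb R^{p\times p}$ with $\|X\|_2\le1$. We write $\mathrm{Skew}(p)$ for the real skew-symmetric matrices and $I_{n\times p}$ for the first $p$ columns of $I_n$. The symbol $\operatorname{Re}$ denotes the entrywise real part.

## 2. Preliminaries on the Stiefel manifold

### 2.1. Metrics and distances

For a curve $\gamma:[0,1]\to\mathrm{St}(n,p)$, put $A_\gamma:=\gamma^T\dot\gamma$ and $B_\gamma:=(I-\gamma\gamma^T)\dot\gamma$. The $\beta$-metric is given by
$$\|\dot\gamma\|_\beta^2=\beta\|A_\gamma\|^2+\|B_\gamma\|^2=\|\dot\gamma\|^2+(\beta-1)\|A_\gamma\|^2.\tag{2.1}$$
The squared distance is the least *energy* $\int_0^1\|\dot\gamma\|_\beta^2\,\mathrm dt$ of a curve with the given endpoints. We call $X=\gamma(0)^T\gamma(1)$ the *end matrix* of $\gamma$, and we set
$$\sigma(X):=\tfrac12\operatorname{Tr}(I_p-X),\qquad\text{so that}\qquad\|U-\widetilde U\|^2=4\sigma(U^T\widetilde U).$$

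**Lemma 2.1.** *There is a function $F_\beta$ on the contractions such that $d_\beta(U,\widetilde U)^2=F_\beta(U^T\widetilde U)$ whenever $n\ge2p$. Every contraction occurs as $U^T\widetilde U$. A curve with end matrix $X$, with any number of rows, has energy at least $F_\beta(X)$.*

*Proof.* Two pairs with the same $U^T\widetilde U$ have the same Gram matrix. Hence they differ by an element of $\mathrm O(n)$, which acts isometrically. For $n\ge 2p$, appending zero rows does not change the distance [1, Lem. 6.1] (see [8] for $\beta=1$). This gives the first and the last claim. For the second, take $U=I_{n\times p}$ and let $\widetilde U$ have the block rows $X$, $(I-X^TX)^{1/2}$ and $0$. ∎

### 2.2. Three operations on curves

*Realification.* A curve $Z(t)\in\mathbb C^{N\times p}$ with $Z^*Z=I_p$ gives a curve $\gamma$ in $\mathrm{St}(2N,p)$ by placing its real part above its imaginary part. The end matrix is $\operatorname{Re}(Z(0)^*Z(1))$. Moreover, $A_\gamma=\operatorname{Re}(Z^*\dot Z)$ and $\|\dot\gamma\|=\|\dot Z\|$.

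*Twisting.* For $C\in\mathrm{Skew}(p)$, the curve $\gamma(t)e^{tC}$ has end matrix $Xe^C$ and squared $\beta$-speed
$$\beta\|A_\gamma+C\|^2+\|B_\gamma\|^2.\tag{2.2}$$
This operation underlies the description of the $\beta$-metrics as Cheeger deformations [10].

*Stacking.* Given curves $\gamma_i$ and convex weights $\lambda_i$, place the blocks $\sqrt{\lambda_i}\gamma_i$ one above the other. For the resulting curve $\gamma$, the end matrix, $A_\gamma$ and $\|\dot\gamma\|^2$ are the corresponding convex combinations. By (2.1) and Lemma 2.1, this proves the next statement.

**Lemma 2.2.** *For $\beta\ge1$, the function $F_\beta$ is convex.*

We also need a standard property of logarithms.

**Lemma 2.3.** *If $C,D$ are both real skew-symmetric, or both skew-Hermitian, there is $C'$ of the same type with $e^{C'}=e^Ce^D$ and $\|C'\|\le\|C+D\|$.*

*Proof.* The curve $e^{tC}e^{tD}$ has speed $\|C+D\|$. The minimal geodesics from the identity in the orthogonal and unitary groups are one-parameter subgroups. ∎

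## 3. The extremal $\beta$-distances: overview

The *level* of an angle $\theta\in[0,\pi]$ is $s=\sin^2(\theta/2)$. Define
$$f(s):=\theta^2=4\arcsin^2\sqrt s=\sum_{k\ge1}\frac{2\cdot4^k}{k^2\binom{2k}{k}}s^k,\qquad u(s):=\frac{f(s)}s .$$
Both functions are increasing and strictly convex, with $u(0)=4$ and $f'(s)=4\theta/\sin\theta$. A curve from $v$ to $\widetilde v$ on a unit sphere has energy at least $f(\|v-\widetilde v\|^2/4)$. We will apply this to the columns of a curve, viewing the manifold inside a product of spheres as in [9].

For $\beta>1$, put
$$\kappa:=\beta-1,\qquad\beta':=\frac\beta{\beta-1},\qquad s_\beta:=\sin^2\frac\pi{2\beta}.$$
For an angle $\theta$ of level $s$, define
$$g(s):=\max_{0\le c\le\pi-\theta}\big[(\theta+c)^2-\beta'c^2\big]=\begin{cases}\beta f(s),&s\le s_\beta,\\ \pi^2-\beta'f(1-s),&s\ge s_\beta.\end{cases}\tag{3.1}$$
The function $g$ is $C^1$ and increasing. It is strictly convex on $[0,s_\beta]$ and strictly concave on $[s_\beta,1]$. It satisfies $g\ge f$ and $\max g'=4\pi/\sin(\pi/\beta')$. The same two regimes occur along the fibres of a Berger sphere, cf. [11]. For $\beta=1$, set $g:=f$.

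A sum is *admissible for* $\sigma\in[0,p]$ if it has the form
$$2\sum_{i=1}^kg(s_i)+\sum_{j=1}^lf(r_j),\qquad s_i,r_j\in[0,1],\quad 2k+l\le p,\quad2\sum_is_i+\sum_jr_j=\sigma.\tag{3.2}$$
Let $W_\beta(\sigma)$ be the largest admissible sum. It is nondecreasing in $\sigma$, as one sees by padding with terms $r_j=0$ and raising the levels.

The maximum is easy to evaluate. At a maximizer, concavity forces all the $s_i\ge s_\beta$ to coincide. Convexity allows at most one variable in total among the $s_i\in(0,s_\beta)$ and the $r_j\in(0,1)$. Two terms $r_j=1$ can be merged into one term $s_i=1$. Thus $W_\beta(\sigma)$ is the largest of $O(p)$ maxima in one variable.

Our aim is to show that $M_\beta(\delta)^2=W_\beta(\delta^2/4)$. One inequality comes from explicit pairs.

**Lemma 3.1.** *Let $n\ge2p$ and $\beta\ge1$. Then $M_\beta(\delta)^2\ge W_\beta(\delta^2/4)$.*

*Proof.* Given (3.2), let $\phi_i$ and $\theta_j$ be the angles of levels $s_i$ and $r_j$. With $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, put
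$$X=\operatorname{diag}(e^{\phi_1J},\dots,e^{\phi_kJ},\cos\theta_1,\dots,\cos\theta_l,1,\dots,1).\tag{3.3}$$
Then $\sigma(X)=\sigma$. Let $\gamma$ have end matrix $X$. For $\beta=1$, the sphere bound on its columns shows that its energy is at least (3.2).

For $\beta>1$, let $c_i$ attain (3.1) for $\phi_i$, and put $C=\operatorname{diag}(c_1J,\dots,c_kJ,0)$. Apply the sphere bound to the columns of $\gamma e^{tC}$. Since $\|A_\gamma+C\|^2\le\beta\|A_\gamma\|^2+\beta'\|C\|^2$, we get
$$2\sum_i(\phi_i+c_i)^2+\sum_j\theta_j^2\le\int_0^1\|\dot\gamma\|_\beta^2\,\mathrm dt+2\beta'\sum_ic_i^2 .$$
Again, the energy is at least (3.2). ∎

## 4. The best lower bound on the $\beta$-distance

For $n\ge2p$, only the case of odd $p$ and $\beta<1$ is open. An upper estimate of $m_\beta$ for $\beta\in[\frac12,1]$ is given in [1, Thm. 5.8]. The exact value follows from the fact that a rotation in odd dimension has an axis.

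**Theorem 4.1.** *Let $n>p$ with $p$ odd, and let $\beta\in(0,1]$. Then*
$$m_\beta(\delta)^2=\min\{\beta(p-1)f(s)+f(r)\mid s,r\in[0,1],\ (p-1)s+r=\delta^2/4\}.\tag{4.1}$$

*Proof.* Let $\gamma$ join $U$ to $\widetilde U$, where $\|U-\widetilde U\|=\delta$. Solve $\dot R=-A_\gamma R$ with $R(0)=I_p$. Then
$$R(t)\in\mathrm{SO}(p),\qquad\tfrac{\mathrm d}{\mathrm dt}(\gamma R)=B_\gamma R.\tag{4.2}$$
Since $p$ is odd, there is an orthonormal basis $x_1,\dots,x_p$ with $R(1)x_p=x_p$. Put $s_i=\|(U-\widetilde U)x_i\|^2/4$, so that $\sum_i s_i=\delta^2/4$.

The spherical curve $\gamma Rx_p$ joins $Ux_p$ to $\widetilde Ux_p$. Hence $\int\|B_\gamma\|^2\ge f(s_p)$. The curves $\gamma x_i$ give $\int\|\dot\gamma\|^2\ge\sum_if(s_i)$. Therefore
$$\int\|\dot\gamma\|_\beta^2=\beta\int\|\dot\gamma\|^2+(1-\beta)\int\|B_\gamma\|^2\ge\beta\sum_{i<p}f(s_i)+f(s_p).$$
Jensen's inequality gives "$\ge$" in (4.1).

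Conversely, rotate the first $p-1$ columns of $U$ in pairs through the angle of level $s$. At the same time, rotate the last column towards a unit vector orthogonal to $U$, through the angle of level $r$. This curve has energy $\beta(p-1)f(s)+f(r)$ and ends at Frobenius distance $\delta$. ∎

**Remark 4.2.** In [1, Sec. 5.2], the lower bound (1.1) is conjectured not to be attained in two cases. Both conjectures hold for every $\delta>0$. For $p$ odd and $\beta<1$, strict convexity shows that (4.1) exceeds $\beta pf(\delta^2/(4p))$. For $\beta>1$, a geodesic attaining (1.1) has $A_\gamma=0$ and is a great-circle arc $\cos(\omega t)U+\sin(\omega t)Z$ of the ambient sphere. This forces $U^TZ=0$ and $Z^TZ=I_p$, which is impossible if $n<2p$.

## 5. The best upper bound on the Euclidean geodesic distance

### 5.1. The bound for $n\ge2p$

It is classical that a contraction is the mean of two unitary matrices. Specifically, write a singular value decomposition as $X=O_1\cos(\Theta)O_2$. Then
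$$X=\operatorname{Re}V,\qquad V:=O_1e^{\mathrm i\Theta}O_2\ \text{ unitary},\qquad\|V-I\|^2=4\sigma(X).\tag{5.1}$$

**Theorem 5.1.** *Let $n\ge2p$ and $k=\lfloor\delta^2/4\rfloor$. Then*
$$M_{\mathrm E}(\delta)^2=W_1(\delta^2/4)=k\pi^2+4\arcsin^2\sqrt{\delta^2/4-k}.\tag{5.2}$$

*Proof.* Let $\sigma(X)=\delta^2/4$. Write $V=e^\Xi$ in (5.1), with $\Xi$ skew-Hermitian and with eigenvalues $\mathrm i\psi_j$, $|\psi_j|\le\pi$. The levels $r_j$ of the $|\psi_j|$ sum to $\sigma(X)$. The realification of $e^{t\Xi}$ has end matrix $X$ and energy $\sum_jf(r_j)$. Hence $F_1(X)\le W_1(\sigma(X))$, and Lemma 3.1 gives the first equality.

The convex function $\sum_j f(r_j)$ is maximal at a vertex of $\{r\in[0,1]^p\mid\sum_j r_j=\delta^2/4\}$. At a vertex, at most one coordinate differs from $0$ and $1$. This gives the second equality. ∎

This is strictly smaller than the bound (1.1) for every $\delta>2$ such that $\delta^2/4$ is not an integer.

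### 5.2. Fewer than $2p$ rows

Conjecture 6.2 of [1] asserts that appending zero rows preserves $d_\beta$ for all $n>p$ when $\beta\le1$. It was proposed as a way to remove the condition $n\ge2p$ from (1.1).

**Theorem 5.2.** *The bounds (1.1) hold for all $n>p$. However, for $\beta=1$, both the conjecture and formula (5.2) fail on $\mathrm{St}(3,2)$.*

*Proof.* The lower bound is [1, Cor. 5.4]. By (2.1), it suffices to prove the upper bound for $\beta=1$. Since $n>p$, we can write $\widetilde U=e^\Omega U$ with $\Omega\in\mathrm{Skew}(n)$ and $\|\Omega\|_2\le\pi$. Since $|\psi|\le\frac\pi2|e^{\mathrm i\psi}-1|$ on $[-\pi,\pi]$, the spectral theorem gives
$$d_{\mathrm E}(U,\widetilde U)\le\|\Omega U\|\le\tfrac\pi2\|(e^\Omega-I)U\|=\tfrac\pi2\delta.$$
The bound for $\delta<2$ is a known general fact (see also [5]). In a closed set of reach at least $1$, points at distance $\delta<2$ are joined by a path of length at most $2\arcsin(\delta/2)$ [16]. The Stiefel manifold has reach at least $1$: a matrix at distance less than $1$ from it has full rank, so its polar factor is its unique nearest point.

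Now take $U=[e_1\ e_2]$ and $\widetilde U=[-e_1\ e_3]$, so that $\delta^2=6$. After appending a zero row, the squared distance is $\frac54\pi^2$, the value (5.2). A curve in $\mathrm{St}(3,2)$ with no more than this energy would have minimal spherical geodesics as columns. These are
$$\cos(\pi t)e_1+\sin(\pi t)v\qquad\text{and}\qquad\cos(\pi t/2)e_2+\sin(\pi t/2)e_3,$$
with $v$ a unit vector orthogonal to $e_1$. Their orthogonality for all $t$ forces $v=0$, a contradiction. ∎

## 6. The best upper bound on the $\beta$-distance for $\beta>1$

We show that $F_\beta(X)\le W_\beta(\sigma(X))$ by one method for large $\beta$ and by another for smaller $\beta$. The case $p=1$ is the sphere, so we assume $p\ge2$.

### 6.1. The range $\beta\ge5/2$

The first lemma reduces the problem to logarithms of unitary matrices.

**Lemma 6.1.** *Let $\beta>1$ and $X=\operatorname{Re}V$ with $V$ unitary. There are $C\in\mathrm{Skew}(p)$ and a skew-Hermitian $\Xi$, both of spectral norm at most $\pi$, such that*
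$$e^\Xi=Ve^C\qquad\text{and}\qquad F_\beta(X)\le\|\Xi\|^2-\beta'\|C\|^2.$$

*Proof.* Let $\ell(V)$ be the least squared norm of a skew-Hermitian logarithm of $V$. The function $\ell$ is continuous and bounded. Choose $C\in\mathrm{Skew}(p)$ maximizing $\ell(Ve^C)-\beta'\|C\|^2$. Then $\|C\|_2\le\pi$, since otherwise $e^C$ has a shorter real logarithm. Put $V_0=Ve^C$, and let $\mathcal L$ be the compact set of its logarithms of least norm. They all have spectral norm at most $\pi$.

Fix $D\in\mathrm{Skew}(p)$. For $t>0$, let $\Xi_t$ be a logarithm of least norm of $V_0e^{tD}$. The maximality of $C$ and two applications of Lemma 2.3 give
$$\|\Xi_t\|^2-\beta'\|C+tD\|^2\le\ell(V_0)-\beta'\|C\|^2\le\|\Xi_t-tD\|^2-\beta'\|C\|^2 .$$
Thus $\langle\operatorname{Re}\Xi_t-\beta'C,D\rangle\le O(t)$. Along a subsequence $t\to0$, we obtain $\Xi\in\mathcal L$ with $\langle\operatorname{Re}\Xi-\beta'C,D\rangle\le0$. Since $D$ is arbitrary, no hyperplane strictly separates $\beta'C$ from $\operatorname{Re}\mathcal L$. Hence $\beta'C$ is a convex combination $\sum_i\lambda_i\operatorname{Re}\Xi_i$ with $\Xi_i\in\mathcal L$.

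Stack the realifications of the curves $e^{t\Xi_i}$ with these weights. The result has end matrix $Xe^C$, and satisfies $A_\gamma=\beta'C$ and $\|\dot\gamma\|^2=\ell(V_0)$. Twisting it by $-C$ gives a curve with end matrix $X$ and energy
$$\beta(\beta'-1)^2\|C\|^2+\ell(V_0)-\beta'^2\|C\|^2=\ell(V_0)-\beta'\|C\|^2.\qquad∎$$

The second lemma is a scalar inequality, proved in Appendix A.

**Lemma 6.2.** *Let $\beta\ge5/2$ and $\psi_1,\psi_2,c\in[0,\pi]$. Put $2s=\sin^2\frac{\psi_1-c}2+\sin^2\frac{\psi_2-c}2$. Then $\psi_1^2+\psi_2^2-2\beta'c^2\le2g(s)$.*

**Theorem 6.3.** *If $\beta\ge5/2$, then $F_\beta(X)\le W_\beta(\sigma(X))$ for every contraction $X$.*

*Proof.* Take $V$ from (5.1), and $\Xi,C$ from Lemma 6.1, with eigenvalues $\mathrm i\psi_j$ and $\mathrm ic_j$. By the Hoffman–Wielandt inequality [13], there is an ordering of the eigenvalues for which
$$\sigma(X)=\tfrac14\|e^\Xi-e^C\|^2\ge\sum_j\sin^2\frac{\psi_j-c_j}2\ge\sum_j\sin^2\frac{|\psi_j|-|c_j|}2=:\sigma'.$$
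Since $C$ is real, the $|c_j|$ come in equal pairs, with one additional zero when $p$ is odd. Apply Lemma 6.2 to each pair. An unpaired index contributes $\psi_j^2=f(\sin^2(\psi_j/2))$. Thus $\sum_j(\psi_j^2-\beta'c_j^2)$ is at most a sum admissible for $\sigma'$, and $W_\beta(\sigma')\le W_\beta(\sigma(X))$. ∎

### 6.2. Curves built from an orthogonal dilation

Fix $\sigma$. By Lemma 2.2, it suffices to bound $F_\beta$ at the extreme points of the compact convex set of contractions with $\sigma(X)=\sigma$. An extreme point has at most one singular value below $1$. Indeed, two such values could be perturbed in both directions along a line that preserves the trace.

Consequently, $X$ is the leading $p\times p$ block of a matrix $Q\in\mathrm O(p+1)$, a dilation in the sense of Halmos [12]. **We may choose the sign of $\det Q$**, by changing the sign of the last column.

Split $\mathbb R^{p+1}$ orthogonally into $Q$-invariant *components* of three kinds:

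- planes on which $Q$ is a rotation $e^{\theta_jJ_j}$, with $\theta_j\in[0,\pi]$;
- at most one line with angle $\theta_j=0$;
- one line with angle $\theta_j=\pi$ if $\det Q=-1$, and none otherwise.

Let $s_j$ be the level of $\theta_j$, and let $P_j$ be the projector onto the component. Its *mass* is $\mu_j=\|P_je_{p+1}\|^2$. Its *weight* is $w_j=\|P_jI_{(p+1)\times p}\|^2$, which equals its dimension minus $\mu_j$. Then
$$\mu_j\ge0,\qquad\sum_j\mu_j=1,\qquad\sum_jw_js_j=\sigma.\tag{6.1}$$

For an angle $\theta$ of level $s$, put $a(s):=\min\{\theta,(\pi-\theta)/\kappa\}$ and
$$h(s):=g(s)+\kappa a(s)^2=\begin{cases}(2\beta-1)f(s),&s\le s_\beta,\\ \pi^2-f(1-s),&s\ge s_\beta.\end{cases}$$
We define two *costs*:
$$\Phi(w,s):=wh(s)-2\kappa a(s)^2,\qquad\Phi_0(w,s):=\big((2\beta-1)w-2\kappa\big)f(s).$$
The first one takes the values
$$\Phi(2,s)=2g(s),\quad\Phi(w,0)=0,\quad\Phi(w,1)=\pi^2w,\quad\Phi(1,s)=\begin{cases}f(s),&s\le s_\beta,\\ \pi^2-(2\beta'-1)f(1-s),&s\ge s_\beta.\end{cases}\tag{6.2}$$

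**Lemma 6.4.** *We have $F_\beta(X)\le\sum_j\Phi(w_j,s_j)$. This remains true if $\Phi$ is replaced by $\Phi_0$ on any subset of the planes.*

*Proof.* On a plane of angle $\theta$, choose $a\in[0,\theta]$ and put $\lambda=(\theta-a)/(2\pi)$. Define linear isometries on this plane by
$$T(t)x=\big(\sqrt{1-\lambda}\,e^{t\theta J}x,\ \sqrt\lambda\,e^{t(\theta-2\pi)J}x\big).$$
They satisfy $T^T\dot T=aJ$ and $\dot T^T\dot T=[\theta^2+2(\theta-a)(\pi-\theta)]I$. On a line, use $T(t)x=(\cos(t\theta)x,\sin(t\theta)x)$, for which $T^T\dot T=0$ and $\dot T^T\dot T=\theta^2$.

The direct sum $T$ of these maps satisfies $T(0)^TT(1)=Q$. So $\gamma=TI_{(p+1)\times p}$ has end matrix $X$. The matrix $A_\gamma$ is the leading block of the skew-symmetric matrix $\Omega=T^T\dot T$. Therefore
$$\|A_\gamma\|^2=\|\Omega\|^2-2\|\Omega e_{p+1}\|^2=\sum_{\text{planes}}2(w_j-1)a_j^2 .$$
By (2.1), a line contributes $w\theta^2=\Phi(w,s)$ to the energy, and a plane contributes
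$$w\big[\theta^2+2(\theta-a)(\pi-\theta)\big]+2\kappa(w-1)a^2 .$$
This equals $\Phi(w,s)$ for $a=a(s)$ and $\Phi_0(w,s)$ for $a=\theta$. ∎

We now maximize the total cost. We begin with a single plane whose share $\tau=ws$ of $\sigma$ is fixed.

**Lemma 6.5.** *For $\tau\in(0,2]$, the functions $s\mapsto\Phi(\tau/s,s)$ and $s\mapsto\Phi_0(\tau/s,s)$ have no local maximum in the interior of $[\tau/2,\min\{\tau,1\}]$.*

*Proof.* With $z=\theta^2$, the second function is
$$(2\beta-1)\tau\,\frac z{\sin^2(\sqrt z/2)}-2\kappa z .$$
It coincides with the first one for $s\le s_\beta$. For $s\ge s_\beta$, with $z=(\pi-\theta)^2$, the first function is
$$\tau\,\frac{\pi^2-z}{\cos^2(\sqrt z/2)}-\frac{2z}\kappa .$$
By the product formulas for sine and cosine, both trigonometric fractions are power series in $z$ with positive coefficients. Thus each expression is strictly convex in its variable $z$ and has no interior local maximum.

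It remains to consider $s=s_\beta$. Write $\Phi=2g-(2-w)h$. The function $g$ is $C^1$, the derivative $h'$ jumps down at $s_\beta$, and $w<2$ in the interior. Hence the derivative of $\Phi(\tau/s,s)$ jumps up, which excludes a local maximum. ∎

**Lemma 6.6.** *Fix the number of planes and the lines. Maximize $E=\sum_j\Phi(w_j,s_j)$ over the masses and over the levels of the planes, subject to (6.1). There is a maximizer of one of the following types:*

- *(A) one component carries all the mass;*
- *(B) exactly two components carry mass, and their levels are $0$ and $1$. If there is a line of level $1$, it is one of the two.*

*Proof.* A maximizer exists by compactness. Moving mass between components of equal level changes neither $E$ nor $\sigma$. We may therefore assume that the components with positive mass have distinct levels. We may also assume that any mass at level $1$ lies on the line of that level, if there is one. Suppose that two components of levels $x<y$ carry mass. It suffices to show that $(x,y)=(0,1)$.

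Assume $x>0$, so that the first component is a plane, of weight $w\in(1,2)$. Vary $x$ and transfer mass between the two components so that $b=w(y-x)$ stays constant. This preserves (6.1). Up to an additive constant,
$$E(x)=-bD(x)-2\kappa a(x)^2,\qquad D(x):=\frac{h(y)-h(x)}{y-x}.$$
If $x\ge s_\beta$, then $h$ is concave and $a$ is strictly decreasing on $[x,1]$. Raising $x$ thus increases $E$, a contradiction. If $x<s_\beta$, then $a^2=f$ near $x$, and $E'(x)=0$ implies $D'(x)<0$. Since $(y-x)D''=2D'-h''$, we get
$$E''(x)=\big((2\beta-1)w-2\kappa\big)f''(x)-2wD'(x)>0,$$
again a contradiction.

Thus $x=0$. A component of level $0$ contributes nothing to $E$ or $\sigma$, whatever its mass. If $y<1$, the second component is a plane at an interior local maximum in Lemma 6.5. This is impossible, so $y=1$. ∎

Type (B) produces a linear term, which does not appear in (3.2). We control it through the sign of $\det Q$. Let $\bar s$ be the maximizer of $g(s)-\pi^2s$ on $[s_\beta,1]$, and put
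$$\mathcal I:=\bigcup_{j=0}^\infty\,(2j\bar s,\ 2j\bar s+1).$$

**Lemma 6.7.** *Let $\sigma=2\sum_{i=1}^ks_i+\rho$ with $s_i\in[0,1]$. Then $2\sum_ig(s_i)+\pi^2\rho\le W_\beta(\sigma)$ in each of the following cases:*

- *(i) $\sigma\notin\mathcal I$, $\rho\in[0,1]$ and $2k+1\le p$;*
- *(ii) $\sigma\in\mathcal I$, $\rho\in[1,2]$ and $2k+2\le p$.*

*Proof.* Maximize the left-hand side over the $s_i$ and $\rho$, with $\sigma$ fixed and $\rho$ in the stated interval. If $\rho$ is an integer, then $\pi^2\rho=\rho f(1)$ and the sum is admissible.

Otherwise, each $s_i$ is a local maximizer of $g(s)-\pi^2s$ on $[0,1]$. By the shape of $g$, it equals $0$ or $\bar s$. Hence $\sigma=2j\bar s+\rho$ for some integer $j\ge0$. In case (i), this contradicts $\sigma\notin\mathcal I$.

In case (ii), we also have $\sigma=2j'\bar s+\rho'$ with $0<\rho'<1<\rho$. Thus $j'>j$ and $\rho/2\in(\bar s,1)$. On this interval, $g(s)-\pi^2s$ decreases to $0$. So $\pi^2\rho\le2g(\rho/2)$, and we obtain an admissible sum. ∎

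### 6.3. The range $1<\beta\le1.9$

**Theorem 6.8.** *Let $\beta>1$ and $\sigma=\sigma(X)$. If $\sigma\notin\mathcal I$ or $\beta\le1.9$, then $F_\beta(X)\le W_\beta(\sigma)$.*

*Proof.* We may take $X$ extreme as in Section 6.2. By Lemma 6.4, it suffices to bound the total cost. A plane without mass costs $2g(s)$.

**Case 1: $\sigma\notin\mathcal I$.** Choose $\det Q=-1$ and apply Lemma 6.6. Type (B) is covered by Lemma 6.7(i), with $\rho$ the weight of the line of level $1$. The condition $2k+1\le p$ holds because the component of level $0$ that carries mass takes up at least one dimension.

In type (A), (6.2) shows that $E$ is admissible unless the mass lies on a plane of level $y\in(s_\beta,1)$. In that event, we merge this plane with the line of level $1$:
$$\Phi(1,y)+\pi^2\le2\pi^2-\beta'f(1-y)\le2\pi^2-2\beta'f\Big(\frac{1-y}2\Big)=2g\Big(\frac{1+y}2\Big).$$
The resulting sum is admissible.

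**Case 2: $\beta\le1.9$, $\sigma\in\mathcal I$ and $\sigma>1$.** Choose $\det Q=1$. Type (B) is covered by Lemma 6.7(ii), with $\rho$ the weight of the plane of level $1$ that carries mass. As before, it remains to treat type (A) with the mass on a plane of level $y\in(s_\beta,1)$.

Since $\sigma>1$, another plane has positive level. Lower that level by $\epsilon/2$ and raise $y$ by $\epsilon$. This increases $E$ for small $\epsilon>0$, because
$$(2\beta'-1)f'(1-y)>4(2\beta'-1)\ge\frac{4\pi}{\sin(\pi/\beta')}=\max g'.$$
To check the middle inequality, put $z=\pi/\beta'\le9\pi/19$. It reads $\sin z\ge\pi z/(2\pi-z)$. The difference of the two sides is concave, vanishes at $0$, and equals $\cos\frac\pi{38}-\frac{9\pi}{29}>0$ at $9\pi/19$. So this configuration is not a maximizer.

**Case 3: $\beta\le1.9$ and $\sigma\le1$.** Choose $\det Q=1$ and use $\Phi_0$ on every plane. By Lemma 6.5, a plane with share $\tau$ costs at most $\Psi(\tau):=\max\{f(\tau),2\beta f(\tau/2)\}$. The function $\Psi$ is convex and vanishes at $0$, so it is superadditive. Hence $F_\beta(X)\le\Psi(\sigma)$. Finally, $\Psi(\sigma)$ is admissible because $\sigma/2\le\frac12\le s_\beta$. ∎

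### 6.4. The range $1.9\le\beta\le2.5$ for even $p$

Here we bound the planes one at a time. The following estimates are proved in Appendix B.

**Lemma 6.9.** *Let $1.9\le\beta\le2.5$, $w\in[1,2]$, $s\in[0,1]$ and $\tau=ws$.*

- *(a) If $\tau\le1$, then $\min\{\Phi(w,s),\Phi_0(w,s)\}\le\max\{2g(\tau/2),f(\tau)\}$.*
- *(b) If $\tau\ge1$, then $\Phi(w,s)\le\max\{2g(\tau/2),\pi^2\tau\}$. For $\beta\ge2$, this maximum equals $2g(\tau/2)$.*
- *(c) If $\beta\le2$ and $w\ge3/2$, then $\Phi(w,s)\le2g(\tau/2)$.*

**Theorem 6.10.** *If $p$ is even and $1.9\le\beta\le2.5$, then $F_\beta(X)\le W_\beta(\sigma(X))$ for every contraction $X$.*

*Proof.* We may take $X$ extreme and, by Theorem 6.8, $\sigma\in\mathcal I$. Choose $\det Q=1$. The components are then $p/2$ planes and a line of level $0$.

If $\beta\ge2$, parts (a) and (b) bound the cost of each plane by $2g(\tau/2)$ or $f(\tau)$. The sum is admissible.

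If $\beta\le2$, part (c) applies to all planes but at most one, since the masses sum to $1$. The last plane costs at most one of $2g(\tau/2)$, $f(\tau)$, or $\pi^2\tau$ with $\tau\in[1,2]$. The first two give admissible sums. The third is covered by Lemma 6.7(ii). ∎

## 7. An upper bound on the $\beta$-distance for $\beta<1$

We use a theorem of Gau, Li and Wu [14] (see also [15, Lem. 4.2]). For every $p\times p$ contraction $Y$ and every $k\le p$, there is a unitary matrix $V$ with leading block $Y$ such that $V+V^*$ and $Y+Y^*$ have the same $k$th largest eigenvalue.

**Theorem 7.1.** *Let $n\ge2p$ and $\beta<1$.*

- *(a) We have $M_\beta(\delta)\le M_{\mathrm E}(\delta)$, with equality for $\delta\le2$.*
- *(b) Let $\beta\le\pi^2/(\pi^2+4)$, and let $s_0\in(\frac12,1]$ solve $(2s_0-1)u(s_0)=4\beta/(1-\beta)$. Then, for $\delta>2$,*
$$M_\beta(\delta)^2\le\pi^2+\tfrac14u(s_0)\,(\delta^2-4).$$

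*Proof.* (a) The inequality follows from (2.1). For the equality, put $r=\delta^2/4$ and $S=\operatorname{diag}(-1,1,\dots,1)$. Let $\gamma$ have end matrix $X=(1-r)I+rS$, so that $\sigma(X)=r$. Take $R$ as in (4.2). Since $\det(SR(1))=-1$, there is a unit vector $x$ with $SR(1)x=-x$. The endpoints of the spherical curve $\gamma Rx$ have inner product $x^TXR(1)x\le1-2r$. Hence $\int\|B_\gamma\|^2\ge f(r)=M_{\mathrm E}(\delta)^2$.

(b) Here $p\ge2$. Put $\omega=\beta/(1-\beta)$ and $\nu=u(s_0)$. Given $X$, choose $C\in\mathrm{Skew}(p)$ minimizing $\nu\sigma(Xe^C)+\omega\|C\|^2$, and put $Y=Xe^C$. Let $y_1\le y_2$ be the two smallest eigenvalues of $(Y+Y^T)/2$, with orthonormal eigenvectors $x_1,x_2$. Put $D=x_1x_2^T-x_2x_1^T$.

Compare $e^C$ with $e^Ce^{\pm tD}$ using Lemma 2.3, and average over the two signs. This gives
$$\tfrac\nu2(1-\cos t)(y_1+y_2)+2\omega t^2\ge0 .$$
Letting $t\to0$, we get $y_2\ge-4\omega/\nu=1-2s_0$.

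Apply the cited theorem to $-Y$ with $k=2$. It yields a unitary matrix $e^\Xi$ of some order $N$, with $\|\Xi\|_2\le\pi$ and leading block $Y$. All its eigenvalues but at most one have level $s_j\le s_0$. The realification of $e^{t\Xi}I_{N\times p}$ has Euclidean energy $\sum_jw_jf(s_j)$, where $w_j\in[0,1]$ and $\sum_jw_js_j=\sigma(Y)$.

Now $f(s)\le\nu s$ on $[0,s_0]$, and $f(s)-\nu s\le\pi^2-\nu$ on $[0,1]$ by convexity. So this energy is at most $\nu\sigma(Y)+\pi^2-\nu$. Twist the curve by $-C$ and use $\beta\|A-C\|^2\le\|A\|^2+\omega\|C\|^2$. We obtain
$$F_\beta(X)\le\nu\sigma(Y)+\omega\|C\|^2+\pi^2-\nu\le\pi^2+\nu(\sigma(X)-1),$$
where the last step compares $C$ with $0$. ∎

For the canonical metric, $s_0<0.82$ and $u(s_0)<6.26$. Thus
$$d_{\mathrm c}(U,\widetilde U)^2\le\pi^2+1.565\,(\delta^2-4)\qquad\text{for }\delta=\|U-\widetilde U\|\ge2.\tag{7.1}$$
The bound (1.1) is the same inequality with coefficient $\pi^2/4\approx2.467$. The pairs $\widetilde U=-U$ show that no coefficient below $\pi^2/8\approx1.234$ is valid for all $p$.

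## 8. Sharp bounds on the $\beta$-distance: summary and Lipschitz constants

**Theorem 8.1.** *Let $n\ge2p$, $\delta\in[0,2\sqrt p]$ and $\sigma=\delta^2/4$.*

- *(a) If $p$ is odd and $\beta<1$, then $m_\beta$ is given by (4.1). Otherwise, as shown in [1], it equals the lower bound in (1.1).*
- *(b) Let $\beta\ge1$, and suppose that $p$ is even or $\beta\notin(1.9,2.5)$. Then*
$$M_\beta(\delta)^2=W_\beta(\sigma)=\max\Big\{2\sum_{i=1}^kg(s_i)+\sum_{j=1}^lf(r_j)\ \Big|\ 2k+l\le p,\ \ 2\sum_is_i+\sum_jr_j=\sigma\Big\},$$
*where $s_i,r_j\in[0,1]$. The value is attained by a pair with $U^T\widetilde U$ of the form (3.3). For $\beta=1$, it is given by (5.2).*
- *(c) If $p$ is odd and $\beta\in(1.9,2.5)$, then $\sqrt{W_\beta(\sigma)}\le M_\beta(\delta)\le1.072\sqrt{W_\beta(\sigma)}$. The first inequality is an equality if $\sigma\notin\mathcal I$.*
- *(d) If $\beta<1$, then $M_\beta$ satisfies Theorem 7.1.*

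*Proof.* Part (a) combines Theorem 4.1 with [1, Thms. 5.5 and 5.6]. Part (b) combines Lemma 3.1 with Theorems 5.1, 6.3, 6.8 and 6.10.

In (c), only the second inequality remains to be shown. By (3.1), $\partial_\beta g=a^2$. Moreover, $\beta a^2\le g$: equality holds on $[0,s_\beta]$, and beyond it $a\le\pi/\beta$ and $g\ge\pi^2/\beta$. Thus $W_\beta$ is nondecreasing in $\beta$ and $W_\beta/\beta$ is nonincreasing. By (2.1), the same holds for $M_\beta^2$. Applying (b) at $1.9$ and at $2.5$ gives
$$M_\beta(\delta)^2\le\min\Big\{\frac\beta{1.9},\frac{2.5}\beta\Big\}W_\beta(\sigma)\le\sqrt{\frac{25}{19}}\;W_\beta(\sigma),$$
and $(25/19)^{1/4}<1.072$. ∎

For $\beta\geq1$, the upper Lipschitz constant in [1, Cor. 7.2] is $\frac\pi2\sqrt\beta$. We obtain the best constant, with no exceptional range.

**Corollary 8.2.** *Let $n\ge2p\ge4$ and $\beta\ge1$. The least $L_\beta$ such that $d_\beta(U,\widetilde U)\le L_\beta\|U-\widetilde U\|$ for all $U,\widetilde U$ is*
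$$L_\beta=\tfrac12\max_{0<s\le1}\sqrt{g(s)/s}.$$
*It equals $\pi/2$ if and only if $\beta\le\pi^2/(\pi^2-4)\approx1.68$. Moreover, $L_\beta/\sqrt\beta\to1$ as $\beta\to\infty$.*

*Proof.* Since $f\le g$, we have $W_\beta(\sigma)\le4L_\beta^2\sigma$. This settles even $p$. For odd $p$, deleting a column increases neither term on the right of (2.1). Hence $F_\beta(X)\le F_\beta(\operatorname{diag}(X,1))$, and the even case applies. A matrix (3.3) with a single rotation block shows that $L_\beta$ cannot be lowered.

We have $L_1=\pi/2$. For $\beta>1$, the function $g$ is convex and then concave, with $g(0)=0$ and $g(1)=\pi^2$. So $g(s)\le\pi^2s$ on $[0,1]$ if and only if $g'(1)=4\beta'\ge\pi^2$. Finally, $4\beta=g'(0)\le4L_\beta^2\le\max g'=4\pi/\sin(\pi/\beta)$. ∎

## 9. Conclusion

For $n\ge2p$, the smallest geodesic distance at a given Frobenius distance is now known for every $\beta>0$. The largest one is known for $\beta\ge1$, apart from the case in Theorem 8.1(c). Where both are known, the Frobenius distance alone cannot narrow further the range of the norm of a Riemannian logarithm.

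Three questions remain open. We expect Theorem 8.1(b) to hold also for odd $p$ and $1.9<\beta<2.5$, but we have not proved it. The exact value of $M_\beta(\delta)$ for $\beta<1$ and $\delta>2$ is not determined here. Finally, Theorem 5.2 shows that the sharp upper bound can change when $n<2p$.

## Appendix A. Proof of Lemma 6.2

Put $\psi=(\psi_1+\psi_2)/2$ and $\alpha=|\psi_1-\psi_2|/2\le\pi/2$. Then $\psi\le\pi-\alpha$ and $1-2s=\cos\alpha\cos(\psi-c)$. If $c>\psi$, replacing $c$ by $\psi$ raises the left-hand side and does not raise $s$. So we may assume $\chi:=\psi-c\ge0$. Half the left-hand side is then at most
$$\Lambda(\alpha,\chi):=\alpha^2+\max_{0\le c\le\pi-\alpha-\chi}\big[(\chi+c)^2-\beta'c^2\big].$$

By continuity, we may assume $0<\alpha<\pi/2$ and $0<\chi<\pi-\alpha$. On this domain, $\Lambda$ is $C^1$. Decrease $\alpha$ to $0$ while keeping $\cos\alpha\cos\chi$ fixed. Then $\chi$ moves towards $\pi/2$, so we stay in the domain. At $\alpha=0$, we have $\Lambda=g(s)$ by (3.1). It therefore suffices to show that $\mathrm d\Lambda/\mathrm d\alpha\le0$ along this path, on which $\mathrm d\chi/\mathrm d\alpha=-\tan\alpha\cot\chi$.

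**Case 1: $\beta\chi\le\pi-\alpha$.** Here $\Lambda=\alpha^2+\beta\chi^2$, and
$$\tfrac12\tfrac{\mathrm d\Lambda}{\mathrm d\alpha}=\alpha-\beta\chi\cot\chi\tan\alpha\le0,$$
because $\beta\chi\cot\chi\ge\pi\cot(\pi/\beta)\ge\pi\cot(2\pi/5)>1$.

**Case 2: $\beta\chi\ge\pi-\alpha$.** The maximum is at $c=\pi-\alpha-\chi$, so $\Lambda=\alpha^2+(\pi-\alpha)^2-\beta'c^2$. Put
$$\epsilon=\tfrac\pi2-\alpha,\qquad d=c-\epsilon=\tfrac\pi2-\chi,\qquad k=\beta'c,\qquad x=k-2\epsilon .$$
We have $k\le\pi-\alpha$, that is, $x\le\alpha$. Moreover,
$$\tfrac12\tfrac{\mathrm d\Lambda}{\mathrm d\alpha}=x-k\tan d\cot\epsilon .$$

If $d\le0$, then $|d|\le\epsilon$ and $\tan|d|\cot\epsilon\le|d|/\epsilon$. Since $\beta'\le2$, the expression is at most $2(\epsilon-|d|)(1+|d|/\epsilon)-2\epsilon\le0$. If $d>0$ and $x\le0$, it is negative.

Finally, let $x>0$. Since $\beta'\le5/3$, we have $d\ge(3x+\epsilon)/5$. Hence $kd\ge\frac75\epsilon x+\frac25\epsilon^2$ and $\tan d\ge d(1+\epsilon^2/75)$. Also, $\cot\epsilon=\tan\alpha\ge x$. Since $\epsilon\cot\epsilon$ is concave in $\epsilon^2$, we have $\epsilon\cot\epsilon\ge1-4\epsilon^2/\pi^2$. Therefore
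$$k\tan d\cot\epsilon\ge x\Big[\frac75\Big(1-\frac{4\epsilon^2}{\pi^2}\Big)+\frac25\epsilon^2\Big]\Big(1+\frac{\epsilon^2}{75}\Big).$$
The factor multiplying $x$ is concave in $\epsilon^2$. It equals $\frac75$ at $\epsilon=0$ and $\frac{\pi^2}{10}(1+\frac{\pi^2}{300})>1$ at $\epsilon=\pi/2$. So it exceeds $1$ throughout. ∎

## Appendix B. Proof of Lemma 6.9

The case $\tau=0$ is trivial. For $\tau>0$, Lemma 6.5 reduces each estimate to the endpoints of the relevant arc of the curve $ws=\tau$. The endpoint $w=2$ gives $\Phi=2g(\tau/2)$.

**(a)** If $\tau\le2s_\beta$, use $\Phi_0$. Its endpoint values are $2\beta f(\tau/2)=2g(\tau/2)$ and $f(\tau)$.

If $2s_\beta<\tau\le1$, use $\Phi$, and put $t=1-\tau<\cos(\pi/\beta)<\frac12$. The angle $\phi$ of level $\tau/2$ satisfies $\pi-\phi=\frac\pi2+\arcsin t\le\pi/\beta'$. Since $\beta'\ge5/3$ and $f(t)\ge4t$,
$$2g(\tau/2)\ge2\pi^2-2\pi(\pi-\phi)=\pi^2-2\pi\arcsin t\ge\pi^2-\tfrac{2\pi^2}3t\ge\pi^2-\tfrac{28}3t\ge\Phi(1,\tau).$$

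**(b)** The other endpoint is $s=1$, where $\Phi=\pi^2\tau$. If $\beta\ge2$, then $g$ is concave on $[\frac12,1]$ and $g(\frac12)=\pi^2(1-\beta'/4)\ge\pi^2/2$. Hence $g(s)\ge\pi^2s$ on this interval.

**(c)** The other endpoint has either $s=1$ and $\tau\ge\frac32$, or $w=\frac32$. Note that $\beta'\le\frac{19}9$ and $\frac12\le s_\beta<\frac23$. In the first situation, $g(\frac34)=\pi^2(1-\beta'/9)\ge\frac34\pi^2$, and concavity gives $\pi^2\tau\le2g(\tau/2)$. It remains to prove that $\Phi(\frac32,s)\le2g(\frac34s)$ for all $s$.

For $s\le s_\beta$, this reads $u(s)/u(\frac34s)\le3\beta/(2\beta+1)$. The right-hand side is at least $19/16$. The left-hand side is below $1.14$, because $u\ge4$ and
$$u(s)-u(\tfrac34s)\le u(\tfrac23)-u(\tfrac12)<0.55 .$$

For $s\ge s_\beta$, put $t=1-s\le\frac12$ and $t_1=(1+3t)/4$. Then $\Phi(\frac32,s)=\frac32\pi^2-(2\beta'-\frac12)f(t)$. By (3.1), $2g(\frac34s)\ge2\pi^2-2\beta'f(t_1)$. Since $t_1\ge t$ and $\beta'\le\frac{19}9$, it suffices to show that
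$$76f(t_1)-67f(t)\le9\pi^2\qquad\text{for }0\le t\le\tfrac12.\tag{B.1}$$
The ratio of consecutive coefficients of $f$ is $2k^2/((2k+1)(k+1))\ge\frac13$, so $u'\ge u/3$. As $t_1-t\ge\frac18$, this gives $u(t_1)\ge\frac{25}{24}u(t)$. From $f'(t)^2=4u(t)/(1-t)$ and $1-t_1=\frac34(1-t)$, we get
$$\frac{f'(t_1)^2}{f'(t)^2}\ge\frac{25}{18}>\Big(\frac{67}{57}\Big)^2 .$$
Hence the left-hand side of (B.1) increases with $t$. At $t=\frac12$, (B.1) reads $(\frac\pi2+\arcsin\frac14)^2\le\frac{103}{304}\pi^2$. This holds, since the left-hand side is below $3.33$ and the right-hand side is above $3.34$. ∎

## References

1. S. Mataigne, P.-A. Absil, N. Miolane, *Bounds on geodesic distances on the Stiefel manifold for a family of Riemannian metrics*, arXiv:2408.07072 (2024).
2. K. Hüper, I. Markina, F. Silva Leite, *A Lagrangian approach to extremal curves on Stiefel manifolds*, J. Geom. Mech. 13 (2021).
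3. A. Edelman, T. A. Arias, S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl. 20 (1998).
4. R. T. Wang, L.-H. Lim, *No closed-form formula for Stiefel geodesics*, arXiv:2610.37568 (2026).
5. R. Jensen, R. Zimmermann, *Conditioning and interpolation error bounds for second-order Stiefel retractions with closed-form inverses*, arXiv:2608.28073 (2026).
6. N. S. Pillai, A. Smith, V. Vaikuntanathan, *On the pseudo-mixing of Kac's walk*, arXiv:2608.17374 (2026).
7. J. Stoye, S. Mataigne, P.-A. Absil, R. Zimmermann, *Shortest geodesic loops, sectional curvature, and injectivity radius of the Stiefel manifold*, arXiv:2511.01563 (2025).
8. P. Harms, A. C. G. Mennucci, *Geodesics in infinite dimensional Stiefel and Grassmann manifolds*, arXiv:1209.2878 (2012).
9. R.-A. Pitaval, L. Wei, O. Tirkkonen, C. Hollanti, *Density of spherically-embedded Stiefel and Grassmann codes*, arXiv:1607.03132 (2016).
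10. D. Nguyen, *Curvatures of Stiefel manifolds with deformation metrics*, J. Lie Theory 32 (2022).
11. T. Sakai, *Cut loci of Berger's spheres*, Hokkaido Math. J. 10 (1981).
12. P. R. Halmos, *Normal dilations and extensions of operators*, Summa Brasil. Math. 2 (1950).
13. A. J. Hoffman, H. W. Wielandt, *The variation of the spectrum of a normal matrix*, Duke Math. J. 20 (1953).
14. H.-L. Gau, C.-K. Li, P. Y. Wu, *Higher-rank numerical ranges and dilations*, J. Operator Theory 63 (2010).
15. P. Dey, M. Mukherjee, *Higher rank numerical ranges and unitary dilations*, arXiv:2111.09249 (2021).
16. J.-D. Boissonnat, A. Lieutier, M. Wintraecken, *The reach, metric distortion, geodesic convexity and the variation of tangent spaces*, J. Appl. Comput. Topol. 3 (2019).
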